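# Person-free calibration of item response models with single-use items

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rasch model allows items to be calibrated with no assumption about the examinees. In the dynamic item response model of Wang, Berger and Burdick, each item is used once, its difficulty deviates randomly from a nominal value, and the items of a test share a random effect. The raw score is then no longer sufficient. We ask whether the item and test variances can still be estimated when abilities are left arbitrary. With three or fewer tests a day, however long, no estimator is consistent. With four tests of two items each, both variances can be estimated at rate $n^{-1/2}$ from $n$ test days. The estimator rests on an exact identity, valid when gaps between nominal difficulties equal certain combinations of the unknown variances, and it tunes these gaps on-line. Tuning is necessary: a schedule fixed in advance loses a power of $n$, for any number of tests. The negative results follow from an algebraic independence theorem for logistic-normal integrals.

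## 1. Introduction

### 1.1. Background

In the Rasch model, a person of ability $\theta$ answers an item of difficulty $d_l$ correctly with probability $\Lambda(\theta-d_l)$, where $\Lambda(x)=e^x/(1+e^x)$. For two items,
$$\Pr(X_1=1,X_2=0\mid\theta)=e^{d_2-d_1}\Pr(X_1=0,X_2=1\mid\theta)\qquad\text{for every }\theta. \tag{1.1}$$
Item parameters can therefore be estimated at the parametric rate, whoever the examinees are and however they were matched to the items [Rasch (1960), Andersen (1970)]. This is called *person-free calibration*.

The property is fragile. For two items and bounded covariates, Chamberlain (2010) showed that it essentially forces the logistic curve. Magnac (2004) extended the conditioning argument to certain dependent errors. Zhu (2022) found that a periodicity in the log odds can restore identification on part of the parameter space. Bonhomme (2012) gave a general framework for identities like (1.1). With three or more items, Davezies, D'Haultfœuille and Mugnier (2020) obtained such identities for curves whose odds are finite sums of exponentials. Dhaene and Weidner (2023) reported numerical evidence that the probit model has no informative identities, and developed approximate ones.

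Psychometric models often add normal random effects to the Rasch predictor, for items [De Boeck (2008)] or for testlets [Bradlow, Wainer and Wang (1999)]. These effects destroy (1.1), and the resulting logistic-normal curve lies outside the family of Davezies, D'Haultfœuille and Mugnier. The variances are usually estimated by assuming a distribution for the abilities. To our knowledge, it has not been asked whether they can be estimated in a person-free way.

### 1.2. Testbed application

The question arises in the dynamic item response (DIR) model of Wang, Berger and Burdick (2013), developed for the reading tests of MetaMetrics. A student may read several articles in a day. Each article has a known nominal difficulty, and its items are generated by computer and used once. Individual items cannot be calibrated, so what remains to be calibrated is the variance $\sigma^2$ of the item deviations and the variance $\tau^{-1}$ of the test effects.

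Wang, Berger and Burdick take $\sigma$ from the test design. They estimate $\tau$ jointly with a growth model, a random walk for ability and normal daily effects. We ask whether the two variances can be learned without any of these assumptions about the students. Two features of their setting turn out to be decisive: several tests share one day's ability, and articles are assigned on-line.

### 1.3. Preview

Section 2 gives the model and the main theorem. Section 3 derives a replacement for (1.1), builds the estimators and describes when calibration is impossible. Section 4 returns to the testbed, and Section 5 discusses limitations. The negative results are proved in the appendices.

## 2. DIR models with unrestricted abilities

### 2.1. The observation equation

Consider $n$ test days, belonging to one student or to several students with a common $\tau$. Each day has $S$ tests of $K\ge2$ items. Write $v=\sigma^2$, $\kappa=\tau^{-1}$ and $p=(v,\kappa)$. Given the latent variables, the responses are independent, with
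$$\Pr(X_{t,s,l}=1\mid\cdot)=\Lambda(x_t+b_{t,s}+\eta_{t,s}+\varepsilon_{t,s,l}). \tag{2.1}$$
The item deviations $\varepsilon_{t,s,l}$ are independent $\mathcal N(0,v)$. The test effects of a day are independent $\mathcal N(0,\kappa)$ variables conditioned to sum to zero, so their covariance is $\kappa(\mathbf I-\mathbf{11}'/S)$.

This is the DIR observation equation, with everything measured from a known reference difficulty $a_t$ for the day. The *level* $x_t$ is ability plus daily effect minus $a_t$. The known *offset* $b_{t,s}$ is $a_t$ minus the nominal difficulty of test $s$. We call $b_t=(b_{t,1},\dots,b_{t,S})$ the day's *form*.

The parameter $p$ lies in a compact rectangle $\mathcal P\subset(0,\infty)^2$ with sides parallel to the axes. The rectangle may reduce to a segment, so that one variance is known, but not to a point. Put
$$h_k=v+k\kappa,\qquad k=1,2,\dots.$$
We assume $x_t\in[-B,B]$ and $b_t\in[0,A]^S$, where $B>0$ and $A>\max_{\mathcal P}h_2$.

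### 2.2. Abilities and designs

There is no system equation. On day $t$ the form $b_t$ is chosen first. The level $x_t$ is then drawn from an arbitrary distribution, which may depend on the whole past and on $b_t$. Fresh random effects and responses follow. Dependence on $b_t$ is the usual fixed effects convention, and it covers students whose state on the day is related to the articles they read.

An *on-line design* chooses $b_t$ using the earlier responses. A *preset design* is a nonrandom sequence $b_1,\dots,b_n$. Define
$$R_n^{\rm on}=\inf_{\text{on-line design},\ \hat p}\ \ \sup_{p\in\mathcal P,\ \text{level process}}E\|\hat p-p\|,$$
and define $R_n^{\rm pre}$ in the same way with preset designs.

### 2.3. Summary of results

**Theorem 1.** *Fix $S$, $K\ge2$, $A$, $B$ and $\mathcal P$. There are positive constants $c,C,\gamma$ for which the following hold for all $n$.*

(i) *If $S\le3$, then $R_n^{\rm on}\ge c$.*

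(ii) *If $S\ge4$, then $c\,n^{-1/2}\le R_n^{\rm on}\le C\,n^{-1/2}$.*

(iii) *If $S\ge4$ and $q=\lfloor S/2\rfloor-1$, then*
$$c\,n^{-1/2+\gamma}\le R_n^{\rm pre}\le C\,n^{-1/2+1/(4q+2)}.$$

Thus the threshold is four tests a day, and longer tests cannot replace the fourth. The exponent for preset designs tends to $1/2$ as $S$ grows, but never reaches it. All the lower bounds hold even when $\sigma$ is known.

## 3. Person-free inference

### 3.1. A four-test identity

Let $F(x)=E\Lambda(x+\varepsilon)$ and $G=1-F$. Since $\Lambda(y)=e^y\{1-\Lambda(y)\}$, completing the square in the normal density gives
$$F(x)=e^{x+v/2}G(x+v). \tag{3.1}$$
This recursion for the logistic-normal integral is known; see Pirjol (2013), who relates it to the Mordell integral. A similar exponential tilt underlies the Dutch identity of Holland (1990). By (3.1), a right answer has the likelihood of a wrong answer to an easier item, apart from a factor proportional to $e^x$. Using this twice cancels the factor.

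Fix $k\le K$ and $d>0$, and let four of the day's tests have offsets
$$(b_1,b_2,b_3,b_4)=(0,\ h,\ d,\ d+h). \tag{3.2}$$
If test $s$ has $N_s$ right answers, put
$$U_s=\binom{N_s}{k}\Big/\binom Kk,\qquad W_s=\binom{K-N_s}{k}\Big/\binom Kk,\qquad \psi_k=e^{-kd}\,U_3W_2-U_1W_4 .$$
Note that $|\psi_k|\le1$. Let $\mu_k(x,h)$ be the mean of $\psi_k$ at level $x$.

**Theorem 2.** *For $S\ge4$ and all real $x$ and $h$,*
$$\mu_k(x,h)=(h-h_k)\,\omega_k(x,h;p),$$
*where $\omega_k$ is continuous and strictly positive.*

**Proof.** Given the test effects, the tests are independent, and $U_s$ and $W_s$ have means $F^k(x+b_s+\eta_s)$ and $G^k(x+b_s+\eta_s)$. Apply (3.1) to $F^k$. The resulting factor $e^{k\eta_s}$ multiplies the expectation by $e^{k^2\kappa(1-1/S)/2}$ and shifts the mean of $\eta$ by $k\kappa(\mathbf e_s-\mathbf 1/S)$. With $x'=x-k\kappa/S$ and $C_k=e^{kv/2+k^2\kappa(1-1/S)/2}$, this gives
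$$
\begin{aligned}
e^{-kd}E\,U_3W_2&=C_ke^{kx}\,E\big[G^k(x'+d+h_k+\eta_3)\,G^k(x'+h+\eta_2)\big],\\
E\,U_1W_4&=C_ke^{kx}\,E\big[G^k(x'+h_k+\eta_1)\,G^k(x'+d+h+\eta_4)\big].
\end{aligned}
$$
In both lines the two nonrandom arguments have the same average, $y=x'+(d+h+h_k)/2$. Put
$$\ell(u)=E\big[G^k(y+u/2+\eta_1)\,G^k(y-u/2+\eta_2)\big],\qquad \Delta=h-h_k .$$
Since $\eta$ is exchangeable, $\ell$ is even and
$$\mu_k(x,h)=C_ke^{kx}\{\ell(d-\Delta)-\ell(d+\Delta)\}.$$

Marginals of log-concave functions are log-concave [Prékopa (1973)], so $G$ and then $\ell$ are log-concave. Also, $\ell$ is positive, real analytic and tends to zero at infinity. If $\ell'(u)=0$ for some $u>0$, then $\ell$ would be constant on $[0,u]$, and hence everywhere. Thus $\ell'<0$ on $(0,\infty)$.

Now $|d-\Delta|<|d+\Delta|$ when $\Delta>0$, and the reverse holds when $\Delta<0$. So $\mu_k$ has the sign of $\Delta$. The ratio
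$$\omega_k=-C_ke^{kx}\int_{-1}^1\ell'(d+r\Delta)\,dr$$
is continuous, and it is also positive at $\Delta=0$. ∎

Theorem 2 gives finite sample tests that need no bound on the levels. If (3.2) is used on $n$ days with $h\le h_k$, the Hoeffding–Azuma inequality gives $\Pr(\sum_t\psi_{k,t}\ge\lambda)\le e^{-\lambda^2/(2n)}$ for $\lambda>0$. The opposite tail is bounded likewise when $h\ge h_k$.

### 3.2. On-line calibration

Use half of the days to estimate $h_1$ and half to estimate $h_2$, and set
$$\hat v=2\hat h_1-\hat h_2,\qquad \hat\kappa=\hat h_2-\hat h_1 .$$
Take $d=A-\max_{\mathcal P}h_2$, and let $J_k$ be the range of $h_k$ over $\mathcal P$. Let $\omega>0$ be the minimum of $\omega_k$ over $|x|\le B$, $h\in J_k$, $p\in\mathcal P$ and $k=1,2$. Any tests not mentioned are given offset zero.

For each $k$, run the recursion of Robbins and Monro (1951) from any $g_1\in J_k$. On the $j$th day, use (3.2) with $h=g_j$, and let $g_{j+1}$ be the point of $J_k$ nearest to $g_j-\psi_k/(\omega j)$. By Theorem 2, $e_j=E(g_j-h_k)^2$ satisfies
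$$e_{j+1}\le(1-2/j)\,e_j+(\omega j)^{-2}$$
for every level process. Hence $e_2\le\omega^{-2}$, and induction gives $e_{j+1}\le1/(\omega^2j)$. Taking the last iterate as $\hat h_k$ proves the upper bound in Theorem 1(ii).

### 3.3. Calibration with a preset design

Divide $J_k$ into $\lceil n^{1/(2q+1)}\rceil$ closed intervals $I_j$ of equal width $w$, and give each a number of days of order $nw$. Take $q$ equally spaced points $g_1,\dots,g_q$ across $I_j$. On the days of $I_j$, use the $2q+2$ offsets $0$, $d$, $g_r$ and $d+g_r$, $r\le q$.

Each $g_r$ supplies a statistic $\psi_k$. Average it over these days, and let $\bar\psi_j(h)$ be the polynomial of degree less than $q$ that interpolates the $q$ averages. Let $(\hat\jmath,\hat h_k)$ minimize $|\bar\psi_j(h)|$ over $j$ and $h\in I_j$.

Write $\bar\mu_j(h)$ for the average of $\mu_k(x_t,h)$ over the same days, and put $Z_j=\sup_{I_j}|\bar\psi_j-\bar\mu_j|$. The interpolation weights are bounded, and the interpolation error is $O(w^q)$. Since $(nw)^{-1/2}$ is also $O(w^q)$, the Hoeffding–Azuma inequality gives $EZ_j^3\le Cw^{3q}$.

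Suppose $h_k\in I_{j_0}$. Theorem 2 and the definition of the minimizer give $\omega|\hat h_k-h_k|\le Z_{\hat\jmath}+Z_{j_0}$. Also $|\hat h_k-h_k|\ge(|\hat\jmath-j_0|-1)_+w$. Therefore
$$\frac\omega2\,|\hat h_k-h_k|\le Z_{j_0}+\sum_j\Big(Z_j-\frac{\omega w}{2}\,(|j-j_0|-1)_+\Big)_+ .$$
For $|j-j_0|\ge2$, use $E(Z-y)_+\le EZ^3/y^2$. The right side then has mean $O(w^q+w^{3q-2})=O(w^q)$. This proves the upper bound in Theorem 1(iii).

### 3.4. When calibration is impossible

Call a pair of offsets *resonant at $p$* if their difference is a nonzero integer multiple of $h_k$ for some $k\le K$. Call a form resonant if it contains such a pair. The identity of Section 3.1 uses a resonant form and four tests, and both are needed.

**Theorem 3.** *Let $p_0=(v_0,\kappa_0)\in\mathcal P$, with $v_0/\kappa_0$ irrational, and let $\mathcal B\subset[0,A]^S$ be compact. Suppose that $S\le3$, or that no form in $\mathcal B$ is resonant at $p_0$. Then for every $p\in\mathcal P$ close enough to $p_0$ there is a level process with the following property. Under any on-line design with forms in $\mathcal B$, the data have exactly the same law as under $p_0$ with independent uniform levels.*

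Theorem 1(i) follows at once, by taking $\mathcal B=[0,A]^S$. Theorem 3 and the remaining lower bounds are proved in Appendix C.

## 4. MetaMetrics testbed

The testbed value $\sigma=0.7333$ gives $v\approx0.54$. With $\tau=4$, one of the values simulated by Wang, Berger and Burdick, the required gaps are $h_1\approx0.79$ and $h_2\approx1.04$ logits. Articles about one logit apart would thus allow the specified $\sigma$ to be checked against data, without reusing an item and without a model for growth.

Close targeting works against this. In their simulation, the nominal difficulties of a day are within $0.2$ logits of one another, so no form is resonant for any $\tau$. By Theorem 3, apart from a countable set of values, such forms identify $\tau$ only through assumptions on the levels. The theorem does not measure the width of the unidentified set, which may be small for long tests.

## 5. Conclusions and generalizations

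Person-free calibration survives single-use items and test effects, but it becomes a property of the design. It needs four tests a day, and it reaches the parametric rate only if the gaps between the tests are adjusted to the variances being estimated.

The lower bounds use the convention that the level may be related to the form. If the tester can toss a coin known to be independent of the level, the coin can choose between the two-test forms $(d,h)$ and $(0,d+h)$. Each form supplies one term of $\psi_k$, and the proof of Theorem 2 applies with $S=2$. Four tests are what is required without such an independence assumption.

Two questions are left open. We have not determined the exact exponent for preset designs. We have also not classified the identities that may appear when $v/\kappa$ is rational, a null set that does not affect Theorem 1. Normality of the item and test effects is used throughout, and no attempt has been made to optimize the constants.

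## Appendix A: Algebraic independence

Let $M_k(x)=E\,F^k(x+\zeta)$, where $\zeta\sim\mathcal N(0,\kappa)$, and let $M_0=1$. In this appendix and the next, $v/\kappa$ is irrational.

**Theorem 4.** *For each $k\ge1$, let $\mathcal C_k$ contain exactly one real number from each class modulo $h_k$. Then the functions*
$$M_k^{(j)}(x+b),\qquad k\ge1,\quad j\ge0,\quad b\in\mathcal C_k,$$
*are algebraically independent over $\mathbb R(e^x)$.*

The case $k=1$ concerns one first order $q$-difference equation. It is within the scope of the Galois theory of Hardouin and Singer (2008), and we claim no novelty for it. Adamczewski et al. (2020) treat two series that satisfy equations for two independent operators. Here infinitely many incommensurable steps $h_k$ occur together, and we give a direct argument.

We first pass to formal series. Put $z=-e^x$, and write $f\sim\sum_{m\ge0}f_mz^m$ if $|f(x)-\sum_{m<N}f_mz^m|\le C_Ne^{Nx}$ for every $N\ge0$ and all real $x$. Then $\Lambda^{(j)}\sim-\sum_{m\ge1}m^jz^m$. The relation respects sums, products and shifts of $x$. Normal smoothing with variance $w$ multiplies $f_m$ by $e^{wm^2/2}$. Define
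$$T_b=\sum_{m\ge1}e^{vm^2/2+bm}z^m,\qquad H\Big(\sum_m f_mz^m\Big)=\sum_m e^{\kappa m^2/2}f_mz^m,\qquad Y_{k,b}=H(T_b^k),$$
and let $\partial=z\,d/dz$, which commutes with $H$. The $T_b$ are divergent partial theta, or Tschakaloff, series. We have $M_k^{(j)}(x+b)\sim(-1)^k\partial^jY_{k,b}$. Asymptotic expansions as $x\to-\infty$ are unique, so it suffices to prove independence statements for these series.

Let $\mathcal L=\mathbb R[z,z^{-1}]$. Comparison of coefficients gives
$$T_b=e^{b+v/2}z\,(1+T_{b+v}), \tag{A.1}$$
$$z^i\,\partial^jY_{k,b}=e^{-\kappa i^2/2}\,H\big(z^i\,\partial^j(T_{b-i\kappa}^k)\big),\qquad i\in\mathbb Z. \tag{A.2}$$
By (A.1), for each $\beta$ and each integer $\nu$ there is $\gamma_\nu>0$ with
$$T_{\beta+\nu v}-\gamma_\nu z^{-\nu}T_\beta\in\mathcal L. \tag{A.3}$$

A *tail* is a formal sum $\phi(m)=\sum_\lambda\pi_\lambda(m)e^{\lambda m}$, with real exponents $\lambda$ and polynomials $\pi_\lambda$, that has finitely many nonzero terms with $\lambda\ge-R$ for each $R$. For $w>0$, say that a formal Laurent series $f$ has *$w$-tail* $\nabla_wf=\phi$ if, for every $R$,
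$$e^{-wm^2/2}f_m=\sum_{\lambda\ge-R}\pi_\lambda(m)e^{\lambda m}+O(e^{-Rm}),\qquad m\to\infty .$$
The $w$-tail is unique, and it is zero for $f\in\mathcal L$.

Define $(z\cdot\phi)(m)=e^{w/2-wm}\phi(m-1)$, so that $\nabla_w(zf)=z\cdot\nabla_wf$. This operation is invertible and lowers every exponent by $w$. It therefore makes the tails a vector space over the field $\mathbb R((z))$ of formal Laurent series.

Two lemmas are needed. The product rule in the first goes back to Bender (1975), and was formulated as a derivation by Borinsky (2018). For coefficients growing like $e^{cm^2}$, it is due to Dovgal and Nurligareev (2023). We include the proof because our exponents are arbitrary real numbers.

**Lemma 5.** *If $f$ and $g$ have $w$-tails, then $\nabla_w(fg)=f\cdot\nabla_wg+g\cdot\nabla_wf$. If the $w$-tails of $f^1,\dots,f^r$ are linearly independent over $\mathbb R((z))$, then $\nabla_wP(f^1,\dots,f^r)\ne0$ for every polynomial $P$ over $\mathcal L$ of positive degree. In particular, these series are algebraically independent over $\mathbb R(z)$.*

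**Proof.** For $m\ge0$, both $|f_m|$ and $|g_m|$ are at most $Ce^{wm^2/2+Cm}$. In $\sum_if_ig_{m-i}$, the terms with $I\le i\le m-I$ therefore total at most $C^2m\,e^{wm^2/2+Cm-wI(m-I)}$. For given $R$, this is negligible once $I$ is large. The terms with $i<I$ and with $m-i<I$ give $f\cdot\nabla_wg$ and $g\cdot\nabla_wf$ to the same accuracy.

Hence $\nabla_wP(f)=\sum_\alpha P_\alpha(f)\cdot\nabla_wf^\alpha$, where the $P_\alpha$ are the partial derivatives of $P$. Some $P_\alpha$ is a nonzero polynomial, and then $P_\alpha(f)\ne0$ by induction on the degree. So the sum is not zero. ∎

**Lemma 6.** *The $v$-tails of the series $\partial^jT_\beta$, for $j\ge0$ and $\beta$ in distinct classes modulo $v$, are linearly independent over $\mathbb R((z))$.*

**Proof.** We have $\nabla_v\partial^jT_\beta=m^je^{\beta m}$, and $z^i$ sends this to a nonzero multiple of $(m-i)^je^{(\beta-iv)m}$. The exponent determines $\beta$ and $i$, and the polynomials $(m-i)^j$ are linearly independent. ∎

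**Proof of Theorem 4.** Take $w=v+\kappa$, so that $\nabla_wHf=\nabla_vf$. By Lemma 5, it is enough to exclude a finite relation
$$\sum_\alpha g_\alpha\cdot\nabla_w\,\partial^{j_\alpha}Y_{k_\alpha,b_\alpha}=0,$$
where the triples $(k_\alpha,j_\alpha,b_\alpha)$ are distinct, $b_\alpha\in\mathcal C_{k_\alpha}$, and the $g_\alpha=\sum_ig_{\alpha,i}z^i$ are not all zero.

By (A.2) and the product rule, the term with coefficient $g_{\alpha,i}$ has all its exponents in $b_\alpha-i\kappa+v\mathbb Z$. Choose a class $\beta+v\mathbb Z$ that arises from some nonzero $g_{\alpha,i}$. By irrationality, each $\alpha$ has at most one pair of integers $(\nu_\alpha,i_\alpha)$ with $b_\alpha=\beta+\nu_\alpha v+i_\alpha\kappa$. Keeping only the exponents in this class gives $\nabla_vf=0$, where
$$f=\sum_\alpha c_\alpha z^{i_\alpha}\,\partial^{j_\alpha}\big(T_{\beta+\nu_\alpha v}^{k_\alpha}\big)$$
is a nonempty finite sum with nonzero real $c_\alpha$.

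By (A.3), $f$ is a polynomial over $\mathcal L$ in $T_\beta,\partial T_\beta,\dots$. By Lemmas 5 and 6, it has no terms of positive degree. However, its homogeneous part of degree $k=\max k_\alpha$ is
$$\sum_{\alpha:\,k_\alpha=k}c_\alpha\gamma_{\nu_\alpha}^k\,z^{i_\alpha-k\nu_\alpha}\,(\partial-k\nu_\alpha)^{j_\alpha}(T_\beta^k).$$
Since $b_\alpha=\beta+\nu_\alpha h_k+(i_\alpha-k\nu_\alpha)\kappa$, terms with the same power of $z$ have offsets congruent modulo $h_k$. These offsets are therefore equal, so the $j_\alpha$ are distinct. Among such terms, the one with the largest $j_\alpha$ is the only one that contains the monomial $T_\beta^{k-1}\partial^{j_\alpha}T_\beta$. The homogeneous part is thus nonzero, a contradiction. ∎

We call the series $\partial^jY_{k,b}$ with $b\in\mathcal C_k$ a *basis*. Equations (A.1) and (A.2) give
$$Y_{k,b}=e^{k(b+h_k/2)}\,z^k\sum_{r=0}^k\binom kr\,Y_{r,b+h_k}.$$
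By induction on $k$, for $b\in\mathcal C_k$ and each integer $r$,
$$Y_{k,b+rh_k}=c\,z^{-rk}\,Y_{k,b}+\big(\text{an affine function over }\mathcal L\text{ of basis series with smaller }k\big), \tag{A.4}$$
where $c\ne0$.

## Appendix B: Three tests

**Theorem 7.** (a) *If $b_1\ne b_2$, the functions $M_k^{(j)}(x+b_1)$ and $M_k(x+b_2)$, for $1\le k\le K$ and $j\ge0$, are algebraically independent over $\mathbb R$.*

(b) *If $b_1,b_2,b_3$ are distinct, the products $\prod_{s=1}^3M_{k_s}(x+b_s)$, for $0\le k_s\le K$, are linearly independent over $\mathbb R$.*

The main case is that of three distinct offsets with at least two resonant pairs, and we first give a lemma for it. In this case $b_s=\beta+\nu_sv+i_s\kappa$, where the $Q_s=(\nu_s,i_s)$ are distinct integer points and the $i_s$ are not all equal.

Put $\mathbf Y_s=(Y_{1,b_s},\dots,Y_{K,b_s})'$. Let $\mathcal R$ be the real vector space of triples $(\ell_1,\ell_2,\ell_3)$ of real linear forms such that
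$$\sum_{s=1}^3z^{i_s}\ell_s(\mathbf Y_s)=\pi\qquad\text{for some }\pi\in\mathcal L. \tag{B.1}$$
Such a relation *involves* test $s$ if $\ell_s\ne0$.

**Lemma 8.** (a) *Every affine relation over $\mathbb R(z)$ among the components of the $\mathbf Y_s$ is a combination of relations (B.1).*

(b) *A nonzero element of $\mathcal R$ involves two tests with different $i_s$.*

(c) *The elements that involve only two given tests form a space of dimension at most one.*

(d) *$\dim\mathcal R\le2$.*

(e) *If $\dim\mathcal R=2$ and $i_2=i_3$, some element has $\pi\notin\operatorname{span}\{z^{i_1},z^{i_2}\}$.*

**Proof.** After clearing denominators, an affine relation reads $\sum_iz^i\sum_sz^{i_s}\ell_{i,s}(\mathbf Y_s)\in\mathcal L$. By (A.2) and (A.3), $H^{-1}$ turns the $i$th summand into a polynomial over $\mathcal L$ in $T_{\beta-i\kappa}$. These series are algebraically independent, by Lemmas 5 and 6. So each summand lies in $\mathcal L$, which proves (a).

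Write $V_\nu=T_{\beta+\nu v}$. By (A.2), relation (B.1) is equivalent to
$$\sum_sz^{i_s}f_s(V_{\nu_s})=H^{-1}\pi, \tag{B.2}$$
where $f_s$ is the real polynomial without constant term whose coefficients are those of $e^{-\kappa i_s^2/2}\ell_s$. Here $V_0$ may be treated as an indeterminate.

Call $k=\max_s\deg f_s$ the *degree* of a nonzero relation. By (A.3), each $f_s$ of degree $k$ contributes a nonzero multiple of $z^{i_s-k\nu_s}$ to the coefficient of $V_0^k$, and these contributions must cancel. Hence at least two of the $f_s$ have degree $k$, and their points $Q_s$ lie on one line of slope $k$. This proves (b). It also proves (c), because a relation between two given tests is determined by one coefficient of degree $k$.

Suppose the three points are collinear. Then all nonzero relations have the same degree $k$. They are determined by their three coefficients of degree $k$, which satisfy a nontrivial linear equation. So (d) holds. The hypothesis of (e) cannot hold, since the $i_s$ are not all equal.

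Now suppose the points form a triangle. A relation of degree $k$ has exactly two polynomials of degree $k$; call the side that joins their points *leading*. Modulo relations of lower degree, those of degree $k$ form a space of dimension at most one. The three slopes are different, so $\dim\mathcal R$ is the number of leading sides. We claim:

> (∗) If the abscissa of the third point lies strictly between those of a relation's leading side, then $k=1$ and $\pi\notin\operatorname{span}\{z^{i_1},z^{i_2},z^{i_3}\}$.

To prove this, relabel so that the leading side is $Q_1Q_2$ and $\nu_1<\nu_3<\nu_2$. Suppose that the conclusion fails. If $k\ge2$, differentiate (B.2) $k-1$ times with respect to $V_0$. If $k=1$, move $H^{-1}\pi$ to the left side. In either case,
$$z^{j_1}(\alpha_1V_{\nu_1}+\beta_1)+z^{j_2}(\alpha_2V_{\nu_2}+\beta_2)+\beta_3z^{j_3}=0,$$
with real coefficients, $\alpha_1\ne0$ and $j_s=i_s-(k-1)\nu_s$.

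Put $N=\nu_2-\nu_1\ge2$, so that $j_2=j_1+N$. By (A.1),
$$V_{\nu_1}=\sum_{r=1}^Nc_rz^r+c_Nz^NV_{\nu_2},\qquad c_r>0.$$
The monomials $z^{j_1+1},\dots,z^{j_1+N-1}$ can be cancelled only by $\beta_3z^{j_3}$. Thus $N=2$ and $j_3=j_1+1$. It follows that $\nu_3=\nu_1+1$ and $i_3=i_1+k$, so $Q_3$ lies on $Q_1Q_2$. This contradiction proves (∗).

If all three sides were leading, their slopes would be distinct positive integers. The side joining the extreme abscissas would have a slope strictly between the other two, hence at least 2, contrary to (∗). This proves (d).

In (e), the horizontal side $Q_2Q_3$ is not leading, so the other two sides are. Their slopes are positive, so $\nu_2$ and $\nu_3$ are distinct and lie on the same side of $\nu_1$. Apply (∗) to the longer of these two sides. ∎

**Proof of Theorem 7.** By irrationality, a pair can be resonant for only one $k$. So in (a), and in (b) when at most one pair is resonant, a basis can be chosen to contain all the series concerned except possibly one. The exception has the form $Y_{k,b+rh_k}$ with $r\ne0$.

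Let $\mathbb F$ be the field generated by the basis over $\mathbb R$. By Theorem 4, $z$ is transcendental over $\mathbb F$. By (A.4), the exceptional series is a nonconstant element of $\mathbb F(z)$, so it too is transcendental over $\mathbb F$. This gives algebraic independence over $\mathbb R$, and settles these cases.

It remains to treat the setting of Lemma 8. Suppose that $P(\mathbf Y_1,\mathbf Y_2,\mathbf Y_3)=0$, where $P$ is a nonzero real polynomial, affine in each of its three vector arguments. Write a vector space basis of $\mathcal R$ as
$$\sum_sz^{i_s}C_s\mathbf Y_s=\boldsymbol\pi,$$
where the $C_s$ are real matrices with $\dim\mathcal R\le2$ rows.

By (A.4), the $\mathbf Y_s$ are affine functions of algebraically independent series. Hence $P$ vanishes on the whole image of this affine map. By Lemma 8(a), the image is the set of all solutions of $\sum_sz^{i_s}C_sy_s=\boldsymbol\pi$ over $\mathbb R(z)$. The top homogeneous part $P^*$ of $P$ therefore satisfies
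$$P^*(z^{-i_1}y_1,z^{-i_2}y_2,z^{-i_3}y_3)=0\quad\text{on}\quad L=\Big\{y\in\mathbb R^{3K}:\sum_sC_sy_s=0\Big\}. \tag{B.3}$$

We use the following fact.

> (†) No nonzero form that is linear in one $y_s$, or bilinear in two of them, vanishes on $L$.

Indeed, by Lemma 8(b) and (c), the projection of $L$ on two tests is either the whole space or a hyperplane $\ell_s(y_s)+\ell_{s'}(y_{s'})=0$ with both forms nonzero. Such a sum divides neither a nonzero linear form in one argument nor a nonzero bilinear form.

*Degree one.* Sorting (B.3) by powers of $z$ gives elements of $\mathcal R$ that involve only tests with equal $i_s$. By Lemma 8(b) they are zero, so $P^*=0$.

*Degree three.* Here $P^*$ is trilinear and vanishes on $L$. If $C_1y_1=0$, then $(y_1,0,0)\in L$, so $P^*(y_1,\cdot,\cdot)$ vanishes on $L$ and is zero by (†). The same holds for the other arguments. Thus $P^*$ depends only on the vectors $\xi_s=C_sy_s$.

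If some $C_s$ has rank at most one, $P^*$ is the product of a linear form and a bilinear form. One factor vanishes on $L$, so $P^*=0$ by (†).

Otherwise $P^*$ is a trilinear form on $\mathbb R^2$ with $P^*(\xi,\xi',\xi)+P^*(\xi,\xi',\xi')=0$ for all $\xi,\xi'$. The two terms have different degrees in $\xi$, so each vanishes. Hence $P^*$ is alternating in three vectors of $\mathbb R^2$, and is zero.

*Degree two.* Write $P^*=P_{12}+P_{13}+P_{23}$, with bilinear summands. If the $i_s$ are distinct, (B.3) shows that each summand vanishes on $L$, and $P^*=0$ by (†). So we may assume $i_2=i_3\ne i_1$. The same argument gives $P_{23}=0$. Thus $P$ is affine in $y_1$ and affine in $y'=(y_2,y_3)$.

By Lemma 8(b), both $C_1$ and $C'=(C_2,C_3)$ are onto. Hence $L$ projects onto all values of $y_1$, and onto all values of $y'$. Since the bilinear form $P^*(y_1,y')$ vanishes on $L$, it depends only on $\xi=C_1y_1$ and $\xi'=C'y'$, and it is alternating in them. As it is nonzero, $\dim\mathcal R=2$, and after scaling $P^*=\det(\xi,\xi')$.

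Restrict $y_1$ and $y'$ to complements of the kernels of $C_1$ and $C'$. Then
$$P=\det(\xi,\xi')+\alpha\cdot\xi+\alpha'\cdot\xi'+\text{constant},$$
and this vanishes whenever $z^{i_1}\xi+z^{i_2}\xi'=\boldsymbol\pi$. Eliminating $\xi$ and collecting the terms linear in $\xi'$ gives
$$\det(\boldsymbol\pi,\xi')=z^{i_2}\,\alpha\cdot\xi'-z^{i_1}\,\alpha'\cdot\xi'.$$
Both components of $\boldsymbol\pi$ then lie in $\operatorname{span}\{z^{i_1},z^{i_2}\}$, contrary to Lemma 8(e).

Every degree leads to a contradiction, so no such $P$ exists. ∎

## Appendix C: The lower bounds

For bounded functions $g_1,\dots,g_S$, put
$$\mathcal E[g_1,\dots,g_S](x)=E\prod_sg_s(x+\eta_s).$$
This is symmetric and multilinear. Adding a common independent $\mathcal N(0,\kappa/S)$ variable to the $\eta_s$ makes them independent $\mathcal N(0,\kappa)$. So smoothing in $x$ with variance $\kappa/S$ turns $\mathcal E[g_1,\dots,g_S]$ into $\prod_sE\,g_s(x+\zeta)$.

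We use two vectors of functions of $(x,b,p)$.

- The components of $\phi^{(1)}$ are the $\mathcal E[F^{k_1}(\cdot+b_1),\dots,F^{k_S}(\cdot+b_S)]$, for $0\le k_s\le K$.
- The components of $\phi^{(2)}$ are the $\mathcal E[g_1,\dots,g_S]$, one for each multiset $\{g_1,\dots,g_S\}$ drawn from the constant 1 and the divided differences $F^k[\,\cdot+b_1,\dots,\cdot+b_j]$, for $1\le k\le K$ and $1\le j\le S$.

The second vector deals with equal or nearly equal offsets. Both vectors contain the constant 1. For either vector, the probability of any response pattern is a linear combination of the components, with coefficients that depend only on $b$. For $\phi^{(2)}$ this follows from Newton's interpolation formula.

Both vectors are real analytic in $(x,b,p)$. Indeed, $\phi^{(1)}$ consists of integrals of bounded functions against nondegenerate normal densities. By the Hermite–Genocchi formula, $\phi^{(2)}$ consists of integrals of their derivatives over simplices.

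Let $D(b,p)$ be the sum of the Gram determinants of the two vectors, under the uniform distribution $\upsilon$ on $[-B,B]$. Then $D$ is nonnegative and real analytic.

**Lemma 9.** *If $v/\kappa$ is irrational, and either $b$ is not resonant or $S\le3$, then $D(b,p)>0$.*

**Proof.** A linear relation on $[-B,B]$ extends to all $x$ by analyticity, and it can then be smoothed. For $S=3$ with distinct offsets, Theorem 7(b) shows that the components of $\phi^{(1)}$ are independent.

In the other cases, consider $\phi^{(2)}$. Its smoothed components are distinct monomials in the divided differences of the $M_k$. These divided differences are an invertible linear transformation of the functions $M_k^{(j)}(x+\beta)$, where $\beta$ runs over the distinct offsets and $j$ is less than the multiplicity of $\beta$. Those functions are algebraically independent over $\mathbb R$, by Theorem 4 or Theorem 7(a). ∎

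The next lemma is a quantitative version of the perturbation argument of Chamberlain (2010).

**Lemma 10.** *There is $c_0>0$ with the following property. Let $b\in[0,A]^S$ and $p,p'\in\mathcal P$, with $\|p-p'\|\le c_0D(b,p)$. Then some distribution of the level on $[-B,B]$ gives the day's responses the same law under $p$ as $\upsilon$ gives under $p'$.*

**Proof.** Assume $p\ne p'$. Let $\phi$ be the vector with the larger Gram determinant at $(b,p)$, and let $\Gamma$ be its Gram matrix. Put
$$g(x)=1+\phi(x,b,p)'\,\Gamma^{-1}\int\{\phi(\cdot,b,p')-\phi(\cdot,b,p)\}\,d\upsilon .$$
Then $\int\phi(\cdot,b,p)\,g\,d\upsilon=\int\phi(\cdot,b,p')\,d\upsilon$. So all pattern probabilities agree, and $g$ integrates to one. By Cramer's rule and compactness, $|g-1|\le C\|p-p'\|/D(b,p)$. Thus $g\ge0$ if $c_0\le1/C$. ∎

**Proof of Theorem 3.** By Lemma 9 and compactness, $D(b,p)$ is bounded away from zero for $b\in\mathcal B$ and $p$ near $p_0$. For $p$ close enough to $p_0$, Lemma 10 applies with $p'=p_0$ to every $b\in\mathcal B$, and the density $g$ is measurable in $b$. Draw $x_t$ from the distribution that belongs to $b_t$. Given the observed past and $b_t$, the day's responses then have the same law in the two models. ∎

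**Proof of the lower bounds in Theorem 1(ii) and (iii).** We use the two-point bound. If two admissible laws have parameters at distance $\epsilon$ and Kullback–Leibler divergence at most $1/2$, then the maximal risk is at least $\epsilon/4$.

At level $x=0$, the pattern probabilities are smooth in $p$ and bounded away from zero, uniformly in the form. A day with $x_t=0$ therefore contributes at most $C\epsilon^2$ to the divergence. Taking every $x_t=0$, and $\epsilon$ a small multiple of $n^{-1/2}$, proves the lower bound in (ii) by the chain rule.

For (iii), let $p(r)$, $0\le r\le r_0$, be a segment in $\mathcal P$ parallel to an axis and traversed at unit speed. Fix a form $b$. For all but countably many $r$, the ratio $v/\kappa$ is irrational and $b$ is not resonant. By Lemma 9, the analytic function $r\mapsto D(b,p(r))$ is not identically zero.

By the Weierstrass preparation theorem, near each $(b,r)$ the function $D(b,p(r))$ is a nonvanishing factor times a monic polynomial in $r$. A monic polynomial of degree $m\ge1$ has modulus at most $\delta$ on a real set of measure at most $2m\delta^{1/m}$. By compactness, there are therefore $C$ and an integer $m\ge1$ such that
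$$\big|\{r\in[0,r_0]:c_0D(b,p(r))<\epsilon\}\big|\le C\epsilon^{1/m}$$
for all $b\in[0,A]^S$ and $0<\epsilon\le1$.

Now take any preset design, and let $\epsilon\le\min(1,r_0/2)$. Averaging over $r$ gives an $r\le r_0/2$ for which $c_0D(b_t,p(r))<\epsilon$ on at most $C'n\epsilon^{1/m}$ days. Compare $p=p(r)$ with $p'=p(r+\epsilon)$. On those exceptional days, set $x_t=0$ in both models. On the other days, draw the levels independently as in Lemma 10, so that the two laws agree.

The total divergence is at most $C''n\epsilon^{2+1/m}$. This is at most $1/2$ when $\epsilon$ is a small multiple of $n^{-m/(2m+1)}$. The lower bound in (iii) follows, with $\gamma=1/(4m+2)$. ∎
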